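# The Cost of the Anchor in Max-Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $\beta_1,\dots,\beta_k\in\mathbb R^p$ from $n$ observations $y=\max_j\langle\beta_j,x\rangle+\text{noise}$ with standard Gaussian $x$. Anchored regression reduces this task to a linear program, provided that an anchor is supplied. We ask how many observations it takes to compute the anchor. We treat well-conditioned parameter vectors of nearly equal length, which need not be orthogonal, and ignore logarithmic factors. About $kp$ observations suffice to use an anchor, or to find one by exhaustive search. We give a polynomial-time algorithm that finds one from $k^2p+k^{7/2}$ observations, after which anchored regression is exact in the absence of noise. We then prove that both terms are necessary for low-degree polynomials, even under slight noise. Below this sample size, every low-degree statistic is nearly uncorrelated with everything about the parameters beyond their sum and their span. Below $k^2p$ the span is hidden as well. The statistics may depend on the responses in an arbitrary way.

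**Index Terms:** max-linear model, anchored regression, sample complexity, low-degree polynomials, Weingarten calculus.

## I. Introduction

Let $B=[\beta_1,\dots,\beta_k]\in\mathbb R^{p\times k}$ be unknown, and suppose that we observe $x_i$ and
$$y_i=\max_{j\in[k]}\langle\beta_j,x_i\rangle+w_i,\qquad i\in[n],\tag{1}$$
where $x_i\sim N(0,I_p)$ and $w_i\sim N(0,\sigma^2)$ are independent. Let $\mathcal C_j$ be the cone on which the $j$th component attains the maximum, and let $\pi_{\min}$ be the smallest Gaussian measure of these cones. The model is well balanced when $\pi_{\min}\approx1/k$.

### A. The anchored estimator

Kim, Bahmani and Lee [1] estimate $B$ by anchored regression (AR). Without noise, AR is the linear program
$$\text{maximize}\ \sum_{j}\langle\theta_j,b_j\rangle\quad\text{subject to}\quad\langle b_j,x_i\rangle\le y_i\quad(i\in[n],\ j\in[k]),\tag{2}$$
where $(\theta_j)$ is the anchor. They build the anchor from an accurate initial estimate and show that about $k^4p$ observations suffice for a well-balanced model. In their simulations with orthogonal parameters and a heuristic initialization, the required sample size grows with an exponent of $k$ between 1 and 2.

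The model has only $kp$ unknowns. We ask whether the excess is real: *does it take more data to find an anchor than to use one, and if so, how much more?*

### B. Background and motivation

Ghosh et al. [2] proved local convergence of alternating minimization from about $kp/\pi_{\min}^3$ observations. Their initialization, which [1] adopts, takes time exponential in $k$. So does the algorithm of Gaitonde and Mossel [3]. Zhou [4] recently gave the first polynomial-time algorithm, under a separation condition weaker than our assumption. Its sample size is a polynomial in $p$ and $k$ whose degree depends on the separation. To our knowledge, neither the optimal polynomial nor a corresponding computational lower bound was known.

Related phenomena occur in other models. For additive models with orthonormal directions, Ren and Lee [5] use second-order terms to find the span and higher-order terms to find the directions. Our algorithm has the same two stages. Computational thresholds for multi-index models with a fixed number of directions are studied in [6], and gaps for large separable models in [7]. A quadratic cost in the inverse weight of a component has been shown for clustering [8] and for regression with oblivious contamination [9]. None of these results gives the dependence on $k$ in (1).

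Our algorithm uses Zhou's observation that Hermite moments restricted to large responses are nearly of low rank [4]. It also uses whitening [10], and the contraction of a tensor with itself followed by random probing [11]. Our lower bound belongs to the estimation framework of Schramm and Wein [12], who introduced cumulants for this purpose. Weingarten calculus was applied to low-degree analysis in [13].

### C. Contributions

We show that, up to logarithmic factors, the cost of the anchor is
$$n\asymp k^2p+k^{7/2}.$$
The upper bound is a polynomial-time algorithm that does not know the Gram matrix of $B$. It rests on a bound for the overlap between components which remains useful at a threshold exceeded by a $1/\mathrm{polylog}(k)$ fraction of the responses. Moments of orders two and three then suffice.

The lower bound holds for low-degree polynomials. It shows that efficient recovery loses a factor of $k$ against the parameter count however large the ratio $p/k$ is, within the range of Theorem 2. Given the responses, the covariates in (1) are not a signal plus independent noise, so the argument of [12] does not apply. We replace additive noise by a Markov–Bernstein inequality. This yields a bound on maximal correlation, which covers all estimation targets at once.

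## II. Sample Complexity of the Anchor

For $\kappa\ge1$ and $k\le p$, let $\mathcal B_\kappa$ be the set of matrices $B$ whose singular values lie in $[1/\kappa,\kappa]$ and whose columns satisfy $\big|\|\beta_j\|-1\big|\le\kappa/\log k$. This class covers both ensembles simulated in [1]. It contains all orthonormal frames, and for $p\ge2k$ a matrix with independent $N(0,1/p)$ entries lies in $\mathcal B_4$ with probability tending to one. Its members are well balanced up to logarithmic factors, by (10) below.

Write $\bar\beta_j=\beta_j/\|\beta_j\|$. Unit vectors $\theta_1,\dots,\theta_k$ form an *$\varepsilon$-anchor* if, after relabeling, $\|\theta_j-\bar\beta_j\|\le\varepsilon$ for all $j$. For matrices, $\|\cdot\|$ is the operator norm.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k\ge k_0(\kappa)$, $B\in\mathcal B_\kappa$ and $0\le\sigma\le(\log k)^{-1/2}$. If*
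$$n\ge(k^2p+k^{7/2})\log^Ck,$$
*then, with probability at least $1-2/k$, the polynomial-time Algorithm 1 returns a $(1/\log k)$-anchor. If $\sigma=0$, then on the same event the unique solution of (2) with this anchor is $B$, up to the order of its columns.*

For the lower bound, let $B$ be a uniformly random orthonormal frame. We give the estimator one of two pieces of advice, and record the dimension of the rotation that remains unknown:
$$S_2=\textstyle\sum_j\beta_j,\quad N_2=p-1;\qquad S_3=\big(\sum_j\beta_j,\ BB^{\mathsf T}\big),\quad N_3=k-1.$$
A *degree-$D$ statistic with advice $S_r$* is a square-integrable polynomial of total degree at most $D$ in the entries of $x_1,\dots,x_n$, whose coefficients are arbitrary measurable functions of $(y_1,\dots,y_n,S_r)$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $3\le k\le p$, $D\ge1$ and $0<\sigma\le1$. Put $\Xi=2D\sigma^{-1}\log p$ and assume $k\ge\Xi^C$. For $r\in\{2,3\}$, every degree-$D$ statistic $F$ with advice $S_r$ satisfies*
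$$\mathbb E\big(\mathbb E[F\mid B]-\mathbb E[F\mid S_r]\big)^2\le\gamma_r\,\mathbb EF^2,\qquad\gamma_r=\frac{\Xi^C\,n}{k^2N_r^{r/2}}.\tag{3}$$

**Corollary 1.** *Under these assumptions, let $\Theta(B)$ be any square-integrable target in a Euclidean space. If the coordinates of $F$ are degree-$D$ statistics with advice $S_r$, then*
$$\mathbb E\|F-\Theta\|^2\ge(1-\gamma_r)\,\mathbb E\big\|\Theta-\mathbb E[\Theta\mid S_r]\big\|^2.$$

*Proof.* Work with one coordinate, and subtract $\mathbb E[\Theta\mid S_r]$ from both $F$ and $\Theta$. Then (3) gives $\mathbb E F\Theta\le\sqrt{\gamma_r}\|F\|_2\|\Theta\|_2$. Expand $\mathbb E(F-\Theta)^2$ and minimize over $\|F\|_2$. ∎

To compare the theorems, take $\Theta(B)=\sum_j\beta_j^{\otimes3}$, which ignores the labeling and has squared norm $k$. Its conditional mean given $S_3$ has squared norm $(3k-2)/k$. Hence every degree-$D$ estimator has mean squared error at least $(1-\min_r\gamma_r)(k-3)$. When $\Xi^Cn=o(k^2p+k^{7/2})$, this is asymptotically the error of the estimator $0$.

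An $\varepsilon$-anchor, in contrast, gives squared error at most $36\varepsilon^2k$. Indeed, the orthonormal frame $\hat B$ nearest to it satisfies $\|\hat B-B\|_F\le2\varepsilon\sqrt k$, and $\|\Theta(\hat B)-\Theta(B)\|_F\le3\|\hat B-B\|_F$. So the theorems match up to powers of $\log p$ when, for example, $\sigma=1/\log k$ and $D$ is a power of $\log p$. Taking $\Theta=BB^{\mathsf T}$ and $r=2$ shows that the span is hidden below $k^2p$.

### A. Comparison with an oracle and with exhaustive search

The next result shows that the obstruction is computational, and that it lies entirely in the anchor.

**Proposition 1.** *Let $k,B,\sigma$ be as in Theorem 1 and let $n\ge kp\log^7k$. Each of the following holds with probability at least $1-1/k$.*

*(a) If $\sigma=0$, then for every $(1/\log k)$-anchor simultaneously, $B$ is the unique solution of (2), up to the order of its columns.*

*(b) An exponential-time procedure returns a $(\log k)^{-1/4}$-anchor.*

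*Proof.* See Appendix B. ∎

### B. Initialization

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define $t>0$ by $k\varphi(t)=\log^{-4}k$, so that $t\sim\sqrt{2\log k}$. Put
$$\varphi_0=\varphi(t),\qquad\psi_i=\mathbb 1\{y_i>t\},\qquad L=\lceil\log_2k\rceil+1.$$
The Hermite tensors $H_d$ are defined by $e^{\langle u,x\rangle-\|u\|^2/2}=\sum_d\langle H_d(x),u^{\otimes d}\rangle/d!$. For a tensor $T$ of order three, $T_a$ denotes the matrix $(T_{abc})_{b,c}$. Below, $C'$ is a large absolute constant.

**Algorithm 1.**

1. Average $\psi_iH_2(x_i)/(t\varphi_0)$ over $\lceil k^2p\log^{C'}k\rceil$ observations. Let $\hat U$ hold the top $k$ eigenvectors and let $\hat\Delta$ be the diagonal matrix of their eigenvalues. Put $W=\hat\Delta^{-1/2}\hat U^{\mathsf T}$.
2. Average $\psi_iW^{\otimes3}H_3(x_i)/(t^2\varphi_0)$ over each of $2L+3$ fresh blocks of $m=\lceil k^{7/2}\log^{C'}k\rceil$ observations. Call the results $T^l,\tilde T^l$ $(0\le l\le L)$ and $T'$. Define $\mathcal M_l(X)=\sum_aT^l_aX\tilde T^l_a$.
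3. Repeat $k^{11}$ times. Draw a standard Gaussian $X_0\in\mathbb R^{k\times k}$ and compute $X_l=\mathcal M_0(I)^{-1}\mathcal M_l(X_{l-1})$ for $l=1,\dots,L$. If the two largest eigenvalues of $(X_L+X_L^{\mathsf T})/2$ differ by at least 1, keep its top unit eigenvector $u$, signed so that $\langle T',u^{\otimes3}\rangle\ge0$.
4. Select a maximal set of kept vectors with pairwise distances at least 1. For each selected $u$, output $\hat U\hat\Delta^{1/2}u$, normalized.

### C. Comparison of guarantees

Table I summarizes the well-balanced case. The earlier results also apply to models outside $\mathcal B_\kappa$.

**Table I.** Logarithmic factors are omitted.

| Method | Starting point given | Observations | Time |
|---|---|---|---|
| AR [1], alternating minimization [2] | yes | $k^4p$ | polynomial |
| Gaitonde–Mossel [3] | no | $\mathrm{poly}(k,p)$ | exponential in $k$ |
| Zhou [4] | no | $(kp)^{C(\kappa)}$ | polynomial |
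| Proposition 1(b) | no | $kp$ | exponential in $p$ |
| Theorem 1 | no | $k^2p+k^{7/2}$ | polynomial |
| Theorem 2 (lower bound) | no | $k^2p+k^{7/2}$ | low degree |

## III. Proof of Theorem 1

In this section and in Appendices A and B, implied constants may depend on $\kappa$, $k$ is large, and $\epsilon=\log^{-3}k$.

For a symmetric tensor $S$ on $\mathbb R^k$, let $\|S\|_*$ be the largest sum of absolute entries having a fixed first index. For order three, let $\|S\|_\flat=\|\sum_aS_a^2\|^{1/2}$, the operator norm of the $k\times k^2$ unfolding. The Schur test gives $\|S\|\le\|S\|_*$ for matrices and $\|S\|_\flat\le\|S\|_*$ for order three. The operator Cauchy–Schwarz inequality gives
$$\Big\|\sum_aS_aXS'_a\Big\|\le\|S\|_\flat\|S'\|_\flat\|X\|,\tag{4}$$
and the same bound holds with the Frobenius norm on the left side and on $X$.

**Lemma 1.** *There are positive numbers $a_j,b_j\asymp1$ and symmetric tensors with $\|E_2\|_*,\|E_3\|_*=O(\epsilon)$ such that*
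$$\frac{\mathbb E\,\psi H_2(x)}{t\varphi_0}=B\big(\mathrm{diag}(a)+E_2\big)B^{\mathsf T},\qquad\frac{\mathbb E\,\psi H_3(x)}{t^2\varphi_0}=B^{\otimes3}\Big(\sum_jb_je_j^{\otimes3}+E_3\Big).$$

*Proof.* See Appendix A. ∎

Since $|\psi|\le1$, Bernstein's inequality and a net of the sphere show that the average in Step 1 is within $\epsilon$ of its mean, except with probability $2e^{-p}$. Condition on this block.

The nonzero eigenvalues of $B\,\mathrm{diag}(a)B^{\mathsf T}$ are $\asymp1$. Hence the square matrix $A=WB\,\mathrm{diag}(a)^{1/2}$ satisfies $\|AA^{\mathsf T}-I\|=O(\epsilon)$, and it is within $O(\epsilon)$ of an orthogonal matrix $[u_1,\dots,u_k]$. By the Davis–Kahan theorem,
$$\hat U\hat\Delta^{1/2}u_j=\sqrt{a_j}\,\hat U\hat U^{\mathsf T}\beta_j+O(\epsilon)=\sqrt{a_j}\,\beta_j+O(\epsilon).\tag{5}$$
By Lemma 1, the common mean $T$ of the tensors in Step 2 satisfies
$$\Big\|T-\sum_j\lambda_ju_j^{\otimes3}\Big\|_\flat=O(\epsilon),\qquad\lambda_j=b_ja_j^{-3/2}\asymp1.\tag{6}$$

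The sampling error is not small in the norm $\|\cdot\|_\flat$. We control it through its linear images instead.

**Lemma 2.** *Let $Z$ be the difference between a tensor from Step 2 and $T$. Let $G_{abc}$ be fixed matrices of a common size, with at most $k^2$ rows and columns. Put $\nu^2=\max\big(\|\sum G_{abc}G_{abc}^{\mathsf T}\|,\|\sum G_{abc}^{\mathsf T}G_{abc}\|\big)$. With probability at least $1-k^{-20}$,*
$$\Big\|\sum_{a,b,c}Z_{abc}G_{abc}\Big\|\le\sqrt\epsilon\,k^{-3/4}\,\nu.$$

*Proof.* One observation contributes $Y=\psi\,(\hat\Delta^{-1/2})^{\otimes3}H_3(\xi)/(t^2\varphi_0)$, where $\xi=\hat U^{\mathsf T}x\sim N(0,I_k)$. Orthogonality of Hermite polynomials gives $\mathbb E\langle Y,S\rangle^2=O(\varphi_0^{-2})\|S\|_F^2$ for every tensor $S$. So both matrix second moments of $\sum Y_{abc}G_{abc}$ have norm $O(\varphi_0^{-2}\nu^2)$.

Set $Y$ to zero when $\|\xi\|^2>4k$. This affects the block with probability at most $me^{-k/2}$, and it shifts the mean of the image by $O(\varphi_0^{-1}e^{-k/4}\nu)$. After truncation the image has norm at most $\|Y\|_F\,\nu=O(k^{3/2}\varphi_0^{-1}\nu)$. The matrix Bernstein inequality [14] now bounds the deviation by
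$$O(\varphi_0^{-1}\nu)\Big(\sqrt{\log k/m}+k^{3/2}\log k/m\Big).$$
Since $\varphi_0^{-1}=k\log^4k$, the claim follows for large $C'$. ∎

Let $\mathcal P(X)=\sum_j(u_j^{\mathsf T}Xu_j)\,u_ju_j^{\mathsf T}$ and $\mathcal N_l(X)=\mathcal M_0(I)^{-1}\mathcal M_l(X)$.

**Proposition 2.** *For $1\le l\le L$, each of the following holds with probability $1-O(k^{-20})$.*

*(a) $\|\mathcal N_l(X)-\mathcal P(X)\|_F=O(\epsilon)\|X\|_F$ for all $X$.*

*(b) $\|\mathcal N_l(X)-\mathcal P(X)\|=O(\epsilon)\|X\|$ for a given $X$ independent of $(T^l,\tilde T^l)$.*

*Proof.* Put $S_0=\sum_j\lambda_j^2u_ju_j^{\mathsf T}$. By (4) and (6), the map $X\mapsto\sum_aT_aXT_a$ is within $O(\epsilon)$ of $X\mapsto S_0\mathcal P(X)$ in both norms. With $Z=T^l-T$ and $\tilde Z=\tilde T^l-T$,
$$\mathcal M_l(X)-\sum_aT_aXT_a=\sum_aZ_aXT_a+\sum_aT^l_aX\tilde Z_a.$$
We apply Lemma 2 with three choices, in which $S$ is a fixed symmetric tensor.

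- The choice $G_{abc}=e_a(e_b\otimes e_c)^{\mathsf T}$ has $\nu=k$. It gives $\|T^l\|_\flat\le O(1)+\sqrt\epsilon\,k^{1/4}$.
- The choice $G_{abc}=S_a\otimes e_be_c^{\mathsf T}$ has $\nu=\sqrt k\,\|S\|_\flat$. It controls $X\mapsto\sum_aS_aXZ_a$ as a map on Frobenius space.
- The choice $G_{abc}=S_aXe_be_c^{\mathsf T}$ has second moments $k\sum_aS_aXX^{\mathsf T}S_a$ and $\sum_a\|S_aX\|_F^2\,I$. Thus $\nu\le\sqrt k\,\|S\|_\flat\|X\|$.

Use $S=T$ for the first sum, after transposition. Use $S=T^l$ for the second, conditionally on $T^l$. In either norm, the error relative to $X$ is at most
$$\sqrt\epsilon\,k^{-1/4}\big(O(1)+\sqrt\epsilon\,k^{1/4}\big)=O(\epsilon).$$
The same argument with $l=0$ and $X=I$ gives $\|\mathcal M_0(I)-S_0\|=O(\epsilon)$. The eigenvalues of $S_0$ are $\asymp1$, so both claims follow. ∎

We can now analyze Step 3. In one repetition, let $g^l=(u_j^{\mathsf T}X_lu_j)_{j\in[k]}$. Given the data, $g^l$ is a centered Gaussian vector. By Proposition 2(a) and $L\epsilon=o(1)$, its covariance lies between $I/2$ and $2I$.

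A union bound shows that, with probability $1-o(1/k)$, every repetition satisfies $\|X_0\|\le k$, $\max_l\|g^l\|_\infty\le10\sqrt{\log k}$, and Proposition 2(b) at each step. Then
$$\|X_l\|\le10\sqrt{\log k}+\tfrac12\|X_{l-1}\|,$$
so $\|X_{L-1}\|\le21\sqrt{\log k}$. Writing $g=g^{L-1}$, we obtain
$$\Big\|X_L-\sum_jg_ju_ju_j^{\mathsf T}\Big\|=O\big(\epsilon\sqrt{\log k}\big).$$
The eigenvalue gap therefore places every kept vector within $O(\epsilon\sqrt{\log k})$ of some $\pm u_j$. Its sign is correct by (6) and the scalar case of Lemma 2.

A repetition keeps a vector near $u_j$ whenever $g_j\ge2+\max_{l\ne j}g_l$. By the symmetry $g\mapsto-g$, with probability at least $1/4$ the other coordinates are bounded by $3\sqrt{\log k}$ and give $g_j$ a nonnegative conditional mean. Its conditional variance is at least $1/2$. So the event has probability at least $k^{-10}$, and every $j$ is found except with probability $ke^{-k}$.

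Step 4 thus selects exactly one vector for each $j$. By (5), the output is a $(1/\log k)$-anchor. Proposition 1(a) gives the last assertion of Theorem 1. ∎

## IV. Proof of Theorem 2

We first condition on enough information about the responses to make the law of the covariates explicit. We then expand $\mathbb E[F\mid B]$ in the averaged derivatives of $F$. A Markov–Bernstein inequality bounds these derivatives, and cumulants of a Haar rotation bound their coefficients. The four lemmas below are proved in Appendices C and D.

Put $\Lambda=100\log^2p$, $\delta=\sigma/\Lambda$ and $R=5D^{5/2}/\delta$. Call an interval *good* if its length is at least $\delta$ and all its points $s$ satisfy
$$|s|\le5\sqrt{\log p},\qquad k\varphi(s)/\Phi(s)\le\Lambda.$$

**Lemma 3.** *On an extended probability space there is a random variable $\omega$, independent of $B$, that determines $y_1,\dots,y_n$ and intervals $I_1,\dots,I_n$. Given $(B,\omega)$, the $x_i$ are independent, and $x_i$ is standard Gaussian conditioned on $\max_j\langle\beta_j,x_i\rangle\in I_i$. All the intervals are good with probability at least $1-2np^{-4}$.*

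Until the last paragraph of this section, we condition on $S_r$ and on a value of $\omega$ with good intervals. Then $F$ is a fixed polynomial of $X=(x_1,\dots,x_n)\in\mathbb R^{np}$.

**Lemma 4.** *For every $a\ge1$, $\|\mathbb E\nabla^aF\|_F^2\le R^{2a}\,\mathbb EF^2$.*

Let $e=\mathbf 1/\sqrt k\in\mathbb R^k$, and let $\Pi$ be the projection of $\mathbb R^k$ onto $e^\perp$. A tensor is *admissible* if it is symmetric, is invariant under permutations of the $k$ coordinates, and lies in a tensor power of $\Pi\mathbb R^k$.

**Lemma 5.** *Let $z\sim N(0,I_k)$ be conditioned on $\max_jz_j\in I_i$. As a power series in $u$,*
$$\log\mathbb Ee^{\langle u,z\rangle}=\tfrac12\|u\|^2+\sum_{h,d\ge0}\langle e,u\rangle^h\langle\tau_{i,h,d},u^{\otimes d}\rangle.$$
*For $d\ge1$ the tensor $\tau_{i,h,d}$ is admissible, and $\|\tau_{i,h,d}\|_*\le k^{-1}(20\Lambda/\sqrt k)^h(40\Lambda)^d$.*

Given $S_r$, we may choose coordinates so that $B=O[e_1,\dots,e_k]$. Here $O$ is a Haar orthogonal transformation of a subspace $\mathcal H$ of dimension $N=N_r$, extended by the identity. For $r=2$, $\mathcal H$ is the orthogonal complement of $e$ in $\mathbb R^p$. For $r=3$, it is $\Pi\mathbb R^k$.

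**Lemma 6.** *Assume $N\ge4D^2$. Let $(\tau_v)$ be admissible tensors of orders $d_v\ge1$ with $\sum_vd_v\le2D$, divided into two nonempty groups. View the joint cumulant of the tensors $O^{\otimes d_v}\tau_v$ as a matrix, with one group indexing rows and the other indexing columns. Its operator norm is at most*
$$\prod_v\big(5D^{3/2}N^{-1/4}\big)^{d_v}\|\tau_v\|_*.$$

**The expansion.** All series in $\xi=(\xi_1,\dots,\xi_n)\in\mathbb R^{np}$ are formal. Let $M_O(\xi)=\mathbb E[e^{\langle\xi,X\rangle}\mid O]$ and $\bar M=\mathbb EM_O$.

The only admissible vector is zero, and every admissible matrix is a multiple of $\Pi$. When $r=3$, $\Pi$ is fixed by $O$. Hence the terms of Lemma 5 with $d<r$ contribute nothing that depends on $O$, and
$$\frac{M_O}{\bar M}=\frac{e^{V}}{\mathbb Ee^{V}},\qquad V(\xi)=\sum_{i=1}^n\ \sum_{h\ge0,\,d\ge r}\langle e,\xi_i\rangle^h\big\langle O^{\otimes d}\tau_{i,h,d},\xi_i^{\otimes d}\big\rangle.$$
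Write this ratio as $1+\sum_{a\ge1}\langle c_a(O),\xi^{\otimes a}\rangle$ with symmetric $c_a$.

For any polynomial $G$ we have $\mathbb E[G\mid O]=(M_O(\nabla)G)(0)$ and $\mathbb EG=(\bar M(\nabla)G)(0)$. Factoring $M_O=\bar M\cdot(M_O/\bar M)$ gives
$$\mathbb E[F\mid O]-\mathbb EF=\sum_{a=1}^D\langle c_a(O),\mathbb E\nabla^aF\rangle.$$
By Lemma 4,
$$\mathrm{Var}\big(\mathbb E[F\mid O]\big)\le\mathbb EF^2\sum_{a,b=1}^DR^{a+b}\big\|\mathbb E\,c_ac_b^{\mathsf T}\big\|.\tag{7}$$

For a series $G(\xi,\xi')$, write its part of bidegree $(a,b)$ as $\langle\xi^{\otimes a},G_{ab}\,\xi'^{\otimes b}\rangle$, with $G_{ab}$ symmetric in its row indices and in its column indices. Symmetrization is an orthogonal projection, so any other representing matrix has at least the same operator norm. Taking Kronecker products shows that
$$[G]=\sum_{a,b\le D}R^{a+b}\|G_{ab}\|$$
is a submultiplicative seminorm. The sum in (7) equals $[e^Q-1]$, where
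$$Q=\log\frac{\mathbb Ee^{V(\xi)+V(\xi')}}{\mathbb Ee^{V(\xi)}\,\mathbb Ee^{V(\xi')}}=\sum_{s,s'\ge1}\frac{1}{s!\,s'!}\,\mathrm{cum}\big(\underbrace{V(\xi),\dots,V(\xi)}_{s},\underbrace{V(\xi'),\dots,V(\xi')}_{s'}\big).$$

**Summing the cumulants.** Expand each cumulant by multilinearity, and fix the pairs $(h_v,d_v)$ of its $s+s'$ arguments. Only choices with $\sum_vd_v\le2D$ contribute to $[Q]$.

The vector $(\langle e,\xi_i\rangle^h\xi_i^{\otimes d})_{i\in[n]}$ is the image of $\xi^{\otimes(h+d)}$ under a linear map of norm one. So the sum over sample indices is represented, up to contractions on both sides, by a matrix with $n^s\times n^{s'}$ blocks. Its norm is at most $n^{(s+s')/2}$ times the largest norm of a block, and each block is bounded by Lemmas 5 and 6. Therefore $[Q]\le(e^\vartheta-1)^2$, where
$$\vartheta=\frac{\sqrt n}k\sum_{h\ge0}\Big(\frac{20\Lambda R}{\sqrt k}\Big)^h\sum_{d\ge r}\Big(\frac{200\Lambda RD^{3/2}}{N^{1/4}}\Big)^d\le\frac{4\sqrt n\,(200\Lambda RD^{3/2})^r}{kN^{r/4}}.\tag{8}$$
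The assumption $k\ge\Xi^C$ ensures that $N\ge4D^2$ and that both ratios are at most $1/2$.

If $\vartheta\le1/2$, then $[e^Q-1]\le e^{[Q]}-1\le4\vartheta^2$, and (7) yields
$$\mathrm{Var}\big(\mathbb E[F\mid O]\big)\le4\vartheta^2\,\mathbb EF^2.\tag{9}$$
If $\vartheta>1/2$, then (9) is trivial.

**Removing the conditioning.** Let $\mathcal E$ be the event that all the intervals are good, and write $F=F\mathbb 1_{\mathcal E}+F\mathbb 1_{\mathcal E^c}$. Recall that $\omega$ is independent of $B$. For the first summand, Jensen's inequality and (9) bound the left side of (3) by $4\vartheta^2\mathbb EF^2$. For the second, the Cauchy–Schwarz inequality bounds it by $2np^{-4}\mathbb EF^2$. Since $p^4\ge k^2N^{r/2}$, the triangle inequality and (8) prove Theorem 2. ∎

## V. Discussion

The exponents have a simple interpretation. A large response shows that one of $k$ linear forms is large, but it does not show which. Each component therefore moves the low-order moments by only about $1/k$, and this costs a factor $k^2$. Finding the span is a matrix problem in dimension $p$, which contributes the factor $p$. Finding the rotation within the span is a cubic problem in dimension $k$, which contributes $k^{3/2}$. An anchor identifies observations that belong to a given component, so the factor $k^2$ drops to $k$.

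Theorem 2 is unconditional for low-degree statistics, but it is only evidence of hardness for general polynomial-time algorithms. It also needs some imprecision in the responses. The level $\sigma=k^{-o(1)}$ preserves the exponents, and the same proof covers noise-free responses rounded to a grid of spacing $\sigma$. We prove no lower bound for exact responses. The results concern large $k$ and do not predict the numerical transition in the small experiments of [1]. The cost of the anchor for strongly unbalanced models, and for $k>p$, is not determined here.

## Appendix

### A. Proof of Lemma 1

Let $z=B^{\mathsf T}x+w\mathbf 1$, so that $y=\max_jz_j$. Its covariance $\Sigma$ satisfies $\Sigma\succeq\kappa^{-2}I$ and $\Sigma_{jj}=1+O(t^{-2})$. Since $\mathrm{Var}(z_j-z_l)\ge2\kappa^{-2}$, we also have $\Sigma_{jl}/\Sigma_{jj}\le1-c$ for $l\ne j$, where $c=c(\kappa)>0$.

Call $j$ and $l$ *linked* if $|\langle\beta_j,\beta_l\rangle|>t^{-2}$. The rows of $B^{\mathsf T}B$ have norm at most $\kappa^2$, so each index has $O(t^4)$ links.

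Condition on $z_J=s\mathbf 1$, where $|J|\in\{1,2\}$ and $s\in[t,t+1]$, and let $l\notin J$.

- If $l$ is not linked to $J$, then $z_l$ has mean $O(1/t)$ and variance $1+O(t^{-2})$. Its density at $t$ and its tail beyond $t$ are $O(\varphi_0)$.
- If $l$ is linked to $J$, its density is $O(1)$, because its variance is at least $\kappa^{-2}$.
- If $|J|=1$, its mean is at most $(1-c)s$. Its density at $t$ and its tail beyond $t$ are then $e^{-\Omega(t^2)}$.

In particular,
$$\mathbb P\big(\max_{l\ne j}z_l>t\mid z_j=s\big)=O(k\varphi_0)=o(1),\qquad s\in[t,t+1].\tag{10}$$
Let $f_J$ be the density of $z_J$. At the point $t\mathbf 1$, with sums over distinct indices other than $j$, the same estimates give
$$f_j\asymp\varphi_0,\qquad\sum_lf_{jl}=O(k\varphi_0^2),\qquad\sum_{l,l'}f_{jll'}=O(t^4k\varphi_0^2).\tag{11}$$

Let $\Gamma$ be the joint distribution function of $z$. Shifting the mean of $x$ gives
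$$\mathbb E\,\psi\, e^{\langle u,x\rangle-\|u\|^2/2}=1-\Gamma(t\mathbf 1-B^{\mathsf T}u).$$
Hence $\mathbb E\,\psi H_d(x)=(-1)^{d+1}B^{\otimes d}\nabla^d\Gamma(t\mathbf 1)$ for $d\ge1$.

For a set $J$ of distinct indices, $\partial_J\Gamma(v)=f_J(v_J)P_J(v)$, where $P_J(v)=\mathbb P(z_{J^c}\le v_{J^c}\mid z_J=v_J)$. Varying $v_j$ with $j\in J$ translates this conditional Gaussian law at squared Mahalanobis speed $(\Sigma^{-1})_{jj}-(\Sigma_J^{-1})_{jj}\le\kappa^2$. Thus $\partial_jP_J$ and $\partial_j^2P_J$ are $O(1)$.

At $t\mathbf 1$ we have $P_j=1-o(1)$ by (10). It follows that
$$-\partial_j^2\Gamma\sim tf_j,\qquad\partial_j^3\Gamma\sim t^2f_j,$$
and, for distinct indices,
$$|\partial_j\partial_l\Gamma|\le f_{jl},\qquad|\partial_j^2\partial_l\Gamma|=O(tf_{jl}),\qquad|\partial_j\partial_l\partial_{l'}\Gamma|\le f_{jll'}.$$
Take $a_j,b_j$ to be the normalized diagonal entries and $E_2,E_3$ the normalized remainders. By (11), $a_j,b_j\asymp1$, and both remainders have $\|\cdot\|_*=O(t^2k\varphi_0)=O(\epsilon)$. ∎

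### B. Proof of Proposition 1

(a) Fix $j$ and a unit vector $v$ with $\langle\bar\beta_j,v\rangle\ge-1/\log k$. The event $z_j\in[t,t+1/t]$ has probability $\Omega(\varphi_0/t)$. Given $z_j$ in this range, $x\in\mathcal C_j$ with probability $1-o(1)$, by (10).

Under the same conditioning, $\langle x,v\rangle$ is Gaussian. Either its mean is positive, or its mean is $o(1)$ and its variance is $1-o(1)$. So it is positive with probability at least $1/2-o(1)$, and
$$\mathbb P\big(x\in\mathcal C_j,\ \langle x,v\rangle>0\big)\ge\mu:=1/(k\log^5k).$$
For fixed $j$, these sets form a class of VC dimension at most $p$. By the net theorem [15], a sample of size $C\mu^{-1}(p\log(1/\mu)+\log k)$ meets all of them with probability at least $1-k^{-2}$. Take a union bound over $j$.

Now let $b\ne\beta_j$ satisfy $\langle\theta_j,b\rangle\ge\langle\theta_j,\beta_j\rangle$. The direction $v$ of $b-\beta_j$ is of the kind just considered. Hence some $x_i\in\mathcal C_j$ has $\langle b,x_i\rangle>\langle\beta_j,x_i\rangle=y_i$, and $b$ is infeasible. Since $\beta_j$ is feasible and (2) separates over $j$, the claim follows.

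(b) As in [3], we test a direction by conditioning on a large projection. Let $s=t+(\log t)/t$ and $\varepsilon=(\log k)^{-1/4}$. Take a $t^{-2}$-net of the sphere with at most $(3t^2)^p$ points. Accept a net point $v$ if more than half of the observations with $\langle v,x_i\rangle\in[s,s+1/t]$ have $y_i>t$. Condition on $\langle v,x\rangle$ in this range.

If $\|v-\bar\beta_j\|\le t^{-2}$, then $z_j$ has mean at least $t+(\log t-O(1))/t$ and standard deviation $O(1/t)$. So $y>t$ with probability $1-o(1)$.

Suppose instead that $\|v-\bar\beta_j\|>\varepsilon$ for all $j$. The indices with $|\langle\beta_j,v\rangle|\le t^{-2}$ contribute $O(k\varphi_0)$ to the probability that $y>t$. There are $O(t^4)$ other indices. For each, the correlation $\varrho$ of $z_j$ with $\langle v,x\rangle$ is at most $1-\varepsilon^2/2$. Thus $z_j>t$ requires a standard normal variable to exceed
$$\frac{(1-\varrho)t-O(\log t/t)}{\sqrt{1-\varrho^2}}\ge\frac{\varepsilon t}4.$$
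So $y>t$ with probability $o(1)$.

Each slab has probability $\Omega(\varphi_0/t^2)$ and so contains $\Omega(p\log k)$ observations on average. By Chernoff bounds, all these net points are classified correctly with probability at least $1-1/k$. The $\bar\beta_j$ are $\Omega(1)$ apart, so a maximal $3\varepsilon$-separated set of accepted points is an $\varepsilon$-anchor. ∎

### C. Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* We use Wilson's layered coupling [16] to write the noise as a mixture of uniform laws on long intervals. Given $w$, draw $U$ uniformly from $[0,e^{-w^2/2\sigma^2}]$. Put $U'=U$ if $w\ge0$ and $U'=1-U$ otherwise. Given $U'$, the variable $w$ is uniform on
$$\Big[-\sigma\sqrt{2\log\tfrac1{1-U'}},\ \sigma\sqrt{2\log\tfrac1{U'}}\Big],$$
which has length at least $\sigma$. Hence, given $(B,y_i,U_i')$, the vector $x_i$ is standard Gaussian conditioned on $m_i=\max_j\langle\beta_j,x_i\rangle$ lying in a known interval of length at least $\sigma$.

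Cut this interval into equal parts with length in $[\delta,2\delta]$, and let $I_i$ be the part containing $m_i$. Put $\omega=(y_i,U_i',I_i)_{i\le n}$. It is independent of $B$ because $B^{\mathsf T}x_i\sim N(0,I_k)$ for every frame $B$.

The variable $\Phi(m_i)^k$ is uniform on $[0,1]$. So, except with probability $2p^{-4}$, we have $\Phi(m_i)^k\ge p^{-4}$ and $|m_i|\le4\sqrt{\log p}$. The Mills bound $\varphi(s)\le(1+|s|)\Phi(-|s|)$ implies
$$\varphi(s)/\Phi(s)\le2(1+|s|)\log\big(1/\Phi(s)\big)\quad\text{for all }s.$$
Thus $k\varphi(m_i)/\Phi(m_i)\le40\log^{3/2}p$. The logarithmic derivative of $\varphi/\Phi$ is at most $1+2|s|$ in absolute value, so this ratio varies by less than a factor 2 on $I_i$. Hence $I_i$ is good. ∎

*Proof of Lemma 4.* Condition further on $B$ and on the sets $\{j:\langle\beta_j,x_i\rangle\in I_i\}$. In an orthonormal basis extending $B$, the $np$ coordinates of $X$ are now independent. Each is standard normal restricted to $I_i$, to the half-line below $I_i$, or to $\mathbb R$. Since $I_i$ is good, each density $g$ is unimodal, and its level sets $\{g>h\}$ with $0<h<g_{\max}/2$ are bounded intervals of length at least $\delta$.

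The $L^2$ Markov inequality [17] states that $\int_Jf'^2\le12D^4|J|^{-2}\int_Jf^2$ for every interval $J$ and every polynomial $f$ of degree at most $D$. Since $g\le2\min(g,g_{\max}/2)$,
$$\int f'^2g\le2\int_0^{g_{\max}/2}\!\!\int_{\{g>h\}}f'^2\;dh\le\frac{24D^4}{\delta^2}\int f^2g.$$
Apply this in each coordinate, after subtracting the mean in that coordinate. The expected coordinatewise variances of $F$ sum to at most $D\,\mathbb EF^2$, because each term of its Efron–Stein decomposition involves at most $D$ coordinates. Hence $\mathbb E\|\nabla F\|^2\le R^2\mathbb EF^2$.

Iterating gives $\mathbb E\|\nabla^aF\|_F^2\le R^{2a}\mathbb EF^2$. This inequality does not depend on the basis. Average over the further conditioning and apply Jensen's inequality. ∎

*Proof of Lemma 5.* By a Gaussian shift, $e^{-\|u\|^2/2}\mathbb Ee^{\langle u,z\rangle}$ is an average over $s\in I_i$ of
$$A_s(u)=\frac1k\sum_je^{su_j-u_j^2/2}\prod_{l\ne j}\frac{\Phi(s-u_l)}{\Phi(s)}.$$
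Put $\rho=1/(10\Lambda)$, and use the submultiplicative norm $|\sum_\alpha c_\alpha u^\alpha|_\rho=\sum_\alpha|c_\alpha|\rho^{|\alpha|}$. Since $I_i$ is good, $|e^{su_j-u_j^2/2}-1|_\rho\le0.12$. Integrating this series gives
$$\Big|\frac{\Phi(s-u_l)}{\Phi(s)}-1\Big|_\rho\le1.12\,\rho\,\frac{\varphi(s)}{\Phi(s)}\le\frac{0.12}k.$$
So $|A_s-1|_\rho\le1.12e^{0.12}-1<1/2$, and the logarithm $\Psi$ of the average has $|\Psi|_\rho\le1$. Its symmetric coefficient tensor $\Psi_m$ of order $m$ is permutation invariant and has entrywise $\ell_1$ norm at most $\rho^{-m}$.

Substituting $u=\langle e,u\rangle e+\Pi u$ gives
$$\tau_{i,h,d}=\binom{h+d}d\,\Pi^{\otimes d}\,\Psi_{h+d}[e^{\otimes h}].$$
Each contraction with $e$ multiplies the $\ell_1$ norm by at most $k^{-1/2}$, and each factor $\Pi$ multiplies it by at most 2. Finally, permutation invariance makes $\|\tau_{i,h,d}\|_*$ equal to $1/k$ times the $\ell_1$ norm. ∎

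### D. Proof of Lemma 6

Regard the tensors as vertices and their indices as legs. If the number of legs is odd, the cumulant vanishes by the symmetry $O\mapsto-O$ on $\mathcal H$. Suppose there are $2q$ legs, so that $q\le D$, and fix an order on them.

For a pairing $\alpha$ of the legs, let $\Delta_\alpha\in\mathcal H^{\otimes2q}$ be the product of identity tensors along its pairs. Let $G_\alpha$ be the multigraph on the vertices whose edges are these pairs.

*Step 1: moments.* We derive the Jucys–Murphy form of the Weingarten formula [18], since we need its exact structure. By the first fundamental theorem of invariant theory for the orthogonal group, $P=\mathbb EO^{\otimes2q}$ is the orthogonal projection onto the span of the $\Delta_\alpha$.

Let $e_\alpha$ be a basis tensor that carries the same basis vector on the two legs of each pair, and different basis vectors on different pairs. Then $\langle\Delta_{\alpha'},e_\alpha\rangle=\mathbb 1\{\alpha'=\alpha\}$. Consequently
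$$P=\sum_\alpha w_\alpha\Delta_\alpha^{\mathsf T},\qquad w_\alpha=Pe_\alpha,$$
and permuting the legs of $\alpha$ permutes those of $w_\alpha$.

Order the pairs of $\alpha$ by their first legs $b_1<\dots<b_q$. Let $J_m$ be the sum of the transpositions $(a\ b_m)$ over all legs $a$ of earlier pairs. Let $\alpha^-$ be $\alpha$ without its last pair, and apply $P$ to $e_{\alpha^-}\otimes I$. Invariance of $I$ gives $w_{\alpha^-}\otimes I$, while the displayed formula gives $(N+J_q)w_\alpha$. By induction,
$$w_\alpha=(N+J_q)^{-1}\cdots(N+J_1)^{-1}\Delta_\alpha.$$
Since $\|J_m\|\le2q<N$, each inverse has an absolutely convergent geometric expansion.

Thus $\mathbb E\bigotimes_vO^{\otimes d_v}\tau_v$ is a sum over *configurations*. A configuration consists of a pairing $\alpha$ and, for each $m$, a word in the transpositions appearing in $J_m$. If the words have total length $l$ and, applied in order, turn $\alpha$ into $\alpha'$, then the configuration contributes
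$$(-1)^lN^{-q-l}\,\Big\langle\Delta_\alpha,\bigotimes_v\tau_v\Big\rangle\,\Delta_{\alpha'}.\tag{12}$$

*Step 2: cumulants.* Add to $G_\alpha$ an edge for each transposition used. Call the configuration connected if the resulting graph is connected.

Every transposition in the $m$th word involves $b_m$, so each word lies within one component. A configuration is therefore the same as a partition of the vertices together with a connected configuration on each block. The contribution (12) factors over the blocks. By the moment–cumulant relation, the joint cumulant is the sum of (12) over connected configurations.

*Step 3: the contraction.* If $G_\alpha$ has $c$ components, then
$$\Big|\Big\langle\Delta_\alpha,\bigotimes_v\tau_v\Big\rangle\Big|\le k^c\prod_v\|\tau_v\|_*.\tag{13}$$
To see this, order the vertices of each component so that each vertex after the first has an earlier neighbor. Assign every edge to its earlier endpoint. Take absolute values and sum over the assigned indices, starting from the last vertex. A vertex with an earlier neighbor has one index fixed and contributes at most $\|\tau_v\|_*$. The first vertex contributes at most $k\|\tau_v\|_*$.

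The contraction is zero if $G_\alpha$ has a bridge. Indeed, either side of the bridge contracts to an admissible vector, and the only such vector is zero. So we may assume that $G_\alpha$ has no bridge.

*Step 4: the operator norm.* Suppose that $\chi$ pairs of $\alpha'$ join the row group to the column group. Then $\Delta_{\alpha'}$ has operator norm $N^{(q-\chi)/2}$.

A connected configuration has $l\ge c-1$. We claim that $\chi\ge2$ when $l=c-1$. In that case each transposition, when applied, joins two different components. It replaces edges $aa'$ and $bb'$, one from each component, by $ba'$ and $ab'$. If both components are bridgeless, the result is connected and bridgeless. The two new edges lie on a common cycle, and a cycle through a deleted edge can be rerouted through the other component. Hence $G_{\alpha'}$ is connected and bridgeless, which proves the claim.

There are at most $(2q)^q$ pairings, and at most $(2q^2)^l$ choices of words of total length $l$. We also have $k\le2N$, $c\le q$ and $N\ge4q^2$. By (12) and (13), the norm of the cumulant is at most $N^{-q/2}\prod_v\|\tau_v\|_*$ times
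$$(2q)^q\max_{c\le q}\,2^c\Big[(2q^2)^{c-1}+\sum_{l\ge c}(2q^2)^lN^{c-l}\Big]\le3(8q^3)^q\le(5D^{3/2})^{2q}.$$
Since $2q=\sum_vd_v$, this is the stated bound. ∎
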